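# On gap-free confidence intervals of optimal length for the eigenvectors of covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal components are interpreted entry by entry, but the error in an entry depends on unknown eigenvalue gaps. This paper constructs confidence intervals for the squared entries of any eigenvector of a covariance matrix, and for their sums over consecutive eigenvectors. The asymptotic coverage is uniform over all positive definite covariance matrices, including those with repeated eigenvalues. In fixed dimension only fourth moments are required, and the critical values are univariate normal quantiles. For every covariance matrix, we determine the sample size at which an eigenspace can be separated from the rest of the spectrum, and the shortest possible interval from that point on. Our intervals attain both, up to factors that depend only on the kurtosis and the confidence level. At a fixed distribution and a simple eigenvalue, they exceed the Wald interval by an arbitrarily small margin.

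**Keywords:** confidence intervals, eigenvectors, eigengap, weak identification, instance optimality

## 1 Introduction

The loadings of a principal component can be interpreted only if they come with error bars. Let $X_1,\dots,X_n$ be i.i.d. in $\mathbb R^p$ with positive definite covariance $\Sigma$. Write $\lambda_1\ge\dots\ge\lambda_p$ for its eigenvalues, $v_1,\dots,v_p$ for a corresponding orthonormal eigenbasis, and $V_{ij}$ for the $j$th entry of $v_i$. We seek a confidence interval for $V_{ij}^2$ when $n\gg p$, with no model for the distribution and no knowledge of the eigenvalue spacings.

Popordanoska et al. (2022, Proposition 1) obtain such intervals by inserting a bound on $\|\hat\Sigma-\Sigma\|_2$ into the eigenvalue-eigenvector identity (Denton et al., 2022). The radius in their Lemma 1, which is computed from fourth moments, is too small. For $N(0,I_p)$ data at level $1-\delta$ it is asymptotically $2\Phi^{-1}(1-\delta/2)/\sqrt n$, whereas one column of $\hat\Sigma-I$ already has norm of order $\sqrt{p/n}$. With a valid radius, the dimension enters both the length of the interval and the smallest gap at which it is informative. At a repeated eigenvalue the identity gives no information.

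We show that these losses can be avoided. For a simple eigenvalue $\lambda_i$, put
$$\gamma_k=\frac{\lambda_i\lambda_k}{(\lambda_i-\lambda_k)^2},\qquad s^2=\sum_{k\ne i}\gamma_kV_{kj}^2,\qquad q^2=\sum_{k\ne i}\gamma_k^2 .$$
Our interval is valid for every spectrum, and its length is at most of order
$$\frac{|V_{ij}|\,s}{\sqrt n}+\frac{s^2+V_{ij}^2\,q}{n}\qquad\text{once}\qquad n\gtrsim 1+\sum_{k\neq i}\frac{\lambda_k^2}{(\lambda_i-\lambda_k)^2}.$$
There is no $\Sigma$ at which either expression can be improved.

For example, take eigenvalues $2+g,2,1,\dots,1$ with $g\le1$, and $V_{1j}^2=V_{2j}^2=1/2$. The earlier interval, with a valid radius, is trivial until $g\gtrsim\sqrt{p/n}$, and then has length at least of order $\sqrt{p/n}/g$. Ours is informative from $g\gtrsim n^{-1/2}$ and has length of order $n^{-1/2}/g$.

Section 2 reviews earlier work, and Section 3 introduces a complex perturbation of the empirical covariance matrix. In Sections 4 and 5 we:

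1. Construct intervals whose coverage requires no eigengap (Theorem 2).
2. Bound their length with dimension-free constants at simple, repeated and nearly repeated eigenvalues (Theorem 3 and Corollary 1).
3. Prove matching lower bounds on the length and the sample size at every covariance matrix (Theorem 4).

## 2 Related work

Earlier methods either assume an eigengap or protect against its absence. We discuss both kinds, and then the origins of our tools.

The classical Wald intervals (Anderson, 1963; Tyler, 1981) are justified for a fixed spectrum. Koltchinskii et al. (2020) give efficient intervals for Gaussian data of effective rank $o(n)$, with gaps comparable to $\|\Sigma\|_2$. Jirak and Wahl (2022) justify the bootstrap for spectral projectors under relative gap conditions.

For Gaussian models with $k$ spikes, Li et al. (2021) study minimax estimation with small gaps. The work closest to ours is Agterberg (2026), who gives intervals of optimal length in that model for gaps at least of order $\|\Sigma\|_2\sqrt{k/n}\log(n\vee p)$. Spiked versions of the terms in our rate appear in these two papers. The recent results allow much larger $p$ than we do, but their coverage depends on the gap condition. We assume no gap, no spiked structure and no Gaussianity.

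Without a gap, Paindaveine et al. (2020) test a fully specified leading eigenvector, using $p-1$ degrees of freedom. Projecting such a confidence region onto one entry (Dufour, 1997) retains a critical value of order $\sqrt p$. General identification-robust methods either fall back on projection when identification is weak (Andrews, 2018) or use curvature bounds (Andrews and Mikusheva, 2016). We know of no published interval for an eigenvector entry that is valid for all spectra and has optimal length with dimension-free constants. The precision matrix, also treated by Popordanoska et al., poses no identification problem. Chang and Kuchibhotla (2026) cover it for $p\log^2n=o(n)$.

The use of imaginary Gaussian noise to remove bias goes back to Stefanski (1989). Our coverage proof rests on a theorem of Klartag (2018) about zero sets of entire functions. Selecting the $i$th eigenvector involves inequalities between eigenvalues, so our hypothesis is not of that form and needs a further argument. The lower bounds use the $\chi^2$ mixture method (Ingster and Suslina, 2003). In spiked models our threshold has the order of the phase transition studied by Baik et al. (2005) and Onatski et al. (2013).

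## 3 Bounding a complex perturbation of the covariance matrix

### 3.1 An estimator with imaginary multipliers

Let $\iota=\sqrt{-1}$ and $\bar\Phi=1-\Phi$. We write $\mathbb S$ and $\mathbb S_{\mathbb C}$ for the real and complex symmetric $p\times p$ matrices, with the Frobenius inner product. Put
$$Z=\Sigma^{-1/2}(X-\mathbb EX),\qquad \kappa=\sup_{|w|=1}\mathbb E(w^TZ)^4,$$
and let $\Gamma$ be the covariance operator of $ZZ^T$ on $\mathbb S$. For a real unit vector $w$ we have $\|\Gamma^{1/2}(ww^T)\|_F^2=\operatorname{Var}((w^TZ)^2)\le\kappa$. Hence
$$\|\Gamma^{1/2}\xi\|_2\le\sqrt\kappa\,\|\xi\|_F\qquad(\xi\in\mathbb S).\tag{1}$$

**Definition 1** (Perturbation set). Let $\hat\Sigma=n^{-1}\sum_l(X_l-\bar X)(X_l-\bar X)^T$, and set
$$H_l=(X_l-\bar X)(X_l-\bar X)^T-\hat\Sigma,\qquad \hat L\xi=n^{-1/2}\sum_l\xi_lH_l\quad(\xi\in\mathbb C^n).$$
Draw $\eta\sim N(0,I_n)$ independently of the data. For radii $\sqrt2\le r_0\le r$ and a fixed $\varepsilon\in(0,1]$, let $K$ be the set of matrices
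$$\hat\Sigma+n^{-1/2}\big(\iota\hat L\eta+\hat L\xi+\hat\Sigma^{1/2}\Delta\hat\Sigma^{1/2}\big)$$
with $|\operatorname{Re}\xi|\le r_0$, $|\operatorname{Im}\xi|\le r$, $\Delta\in\mathbb S_{\mathbb C}$ and $\|\Delta\|_2\le\varepsilon$. Its *nominal error* is $2\bar\Phi(r_0)+2\bar\Phi(r)$.

The radii do not grow with $p$, and $K$ need not contain $\Sigma$.

### 3.2 Convergence to a Gaussian model

The distribution, the dimension and the radii may all depend on $n$. We assume one of two conditions.

* **(A)** $p$ and $r$ are bounded, and $|Z|^4$ is uniformly integrable along the sequence.
* **(B)** $r^2p^4/n\to0$, and for a constant $\bar\kappa$ we have $\kappa\le\bar\kappa$ and $\mathbb EQ^4\le\bar\kappa(\mathbb EQ^2)^2$ for all $Q=Z^THZ-\operatorname{Tr}H$, $H\in\mathbb S$.

Condition (A) covers every fixed distribution with four finite moments. The moment assumptions in (B) hold for all log-concave laws (Carbery and Wright, 2001). Neither condition restricts $\Sigma$.

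Let $N=N_1+\iota N_2$, where $N_1,N_2$ are independent standard Gaussian vectors in $\mathbb S$. Define $\mathcal Lx=n^{-1/2}\Sigma^{1/2}(\Gamma^{1/2}x)\Sigma^{1/2}$ and
$$K^*=\{\Sigma+\mathcal L(N+\xi):\ \xi\in\mathbb S_{\mathbb C},\ \|\operatorname{Re}\xi\|_F\le r_0,\ \|\operatorname{Im}\xi\|_F\le r\}.$$

**Lemma 1.** *Under (A) or (B), there is a coupling such that, with probability $1-o(1)$,*
$$K^*\subset K\subset K^*+\{\Sigma^{1/2}\Delta\Sigma^{1/2}:\Delta\in\mathbb S_{\mathbb C},\ \|\Delta\|_2\le3n^{-1/2}\}.$$
*The same event serves for all smaller radii. Its probability depends on the distribution only through the law of $Z$.*

The proof is in Appendix A.

### 3.3 A dimension-free invertibility bound

Let $N(t)$, $0\le t\le1$, be a Brownian motion in $\mathbb S_{\mathbb C}$ with $N(1)=N$, and put $E_t=n^{-1/2}\Gamma^{1/2}N(t)$.

**Lemma 2.** *Let $\mathcal B$ be a compact set of complex $p\times p$ matrices with $\|B\|_F\le b$. Suppose that for each $x\in(0,1]$ it has an $xb$-net in Frobenius norm of size at most $(C_0/x)^5$. There is $c_0\in(0,1/10)$, depending only on $C_0$, with the following property. If $b\le c_0\sqrt{n/\kappa}/r$, then with probability at least $1-e^{-r^2}$, the matrix $I+BE$ is invertible for all $B\in\mathcal B$ and all $E$ in*
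$$\mathcal G=\{E_t+\Delta:\ 0\le t\le1,\ \Delta\in\mathbb S_{\mathbb C},\ \|\Delta\|_2<1/(2b)\}.$$

*Proof.* Let $R_t(B)=(I+BE_t)^{-1}B$. Stop all these processes when $\max_B\|R_t(B)\|_F$ first reaches $2b$. Invertibility cannot fail up to that time, because $(I+BE_t)^{-1}=I-R_tE_t$ stays bounded. The map $E\mapsto(I+BE)^{-1}B$ is holomorphic, so Itô's formula has no second-order term:
$$dR_t=-R_t\,dE_t\,R_t .$$
For complex matrices $A_1,A_2$, the Cauchy–Schwarz and Minkowski inequalities give
$$\mathbb E\|A_1(ZZ^T-I)A_2\|_F^2\le\mathbb E|A_1Z|^2|A_2^TZ|^2\le\kappa\|A_1\|_F^2\|A_2\|_F^2.$$
Thus $\int A_1\,dE\,A_2$ has quadratic variation at rate at most $\sigma^2\|A_1\|_F^2\|A_2\|_F^2$, where $\sigma^2=2\kappa/n$.

Put $k=5r^2\ge10$. A bounded continuous vector martingale $M$, started at $0$ and with quadratic variation rate $h_t^2$, satisfies $\|M_t\|_{L^k}^2\le k\int_0^1\|h_{t'}\|_{L^k}^2dt'$. This follows from Itô's formula for $|M|^k$ and Hölder's inequality.

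Apply this to $M_t(B)=R_t(B)-B$, and write $\alpha=4\sigma b\sqrt k\le13c_0$. We obtain $\|M_1(B)\|_{L^k}\le\alpha b$. Next, use
$$R\,dE\,R-R'\,dE\,R'=(R-R')\,dE\,R+R'\,dE\,(R-R').$$
It shows that $d=\sup_t\|M_t(B)-M_t(B')\|_{L^k}$ satisfies $d\le\alpha(\|B-B'\|_F+d)$. For $\alpha\le1/2$ this gives $d\le2\alpha\|B-B'\|_F$.

Chaining over nets of radii $2^{-l}b$ now yields
$$\Big\|\max_B\|M_1(B)\|_F\Big\|_{L^k}\le4\alpha b\sum_{l\ge0}(C_02^l)^{1/2}2^{-l}\le b/e$$
if $c_0$ is small enough. Stopping forces $\max_B\|M_1(B)\|_F\ge b$, which has probability at most $e^{-k}$. If there is no stopping, then $I+B(E_t+\Delta)=(I+BE_t)(I+R_t\Delta)$ is invertible. ∎

## 4 Bounding the eigenvectors without an eigengap

A *block* is a set of indices $J=\{j_0+1,\dots,j_1\}$. For a real unit vector $u$, our target is
$$\tau_J=\sum_{k\in J}(u^Tv_k)^2 .$$
The choice $J=\{i\}$, $u=e_j$ gives $V_{ij}^2$.

Order the eigenvalues of $A\in\mathbb S_{\mathbb C}$ by nonincreasing real part. Let $\Omega_J$ be the open set on which $\operatorname{Re}\lambda_k(A)>\operatorname{Re}\lambda_{k+1}(A)$ for $k\in\{j_0,j_1\}\setminus\{0,p\}$. On $\Omega_J$ the Riesz projector $\Pi_J(A)$ of the eigenvalues indexed by $J$ is holomorphic, and so is $\varphi_J(A)=u^T\Pi_J(A)u$. For $u=e_j$, let $M_j$ be $A$ without its $j$th row and column. Taking a residue of $\det(zI-M_j)/\det(zI-A)$ gives
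$$\varphi_{\{i\}}(A)=\frac{\prod_{k=1}^{p-1}(\lambda_i(A)-\lambda_k(M_j))}{\prod_{k\ne i}(\lambda_i(A)-\lambda_k(A))},$$
which is the eigenvalue-eigenvector identity continued to complex matrices.

**Definition 2** (Confidence interval). If $K\subset\Omega_J$, let $\mathcal I_J$ be the convex hull of $\varphi_J(K)\cap[0,1]$. Otherwise let $\mathcal I_J=[0,1]$.

Let $\zeta\in\mathbb C$ have independent standard normal real and imaginary parts. Call a pair $(a,\nu)$ of random vectors in $\mathbb C^d$, independent of $\zeta$, *admissible* if $|\nu|\le1$ and $a+\zeta\nu$ is standard Gaussian in $\mathbb C^d=\mathbb R^{2d}$.

**Theorem 1** (Klartag, 2018, Theorem 3.3 in codimension one). *Let $f:\mathbb C^d\to\mathbb C$ be entire, with $f(0)=0$ and with $0$ as a regular value. Then there is an admissible pair with $f(a)=0$ almost surely.*

Any sequence of admissible pairs is tight, since $|a|\le|a+\zeta\nu|+|\zeta|$. By Skorokhod's theorem, a subsequence can be realized so that it converges almost surely to an admissible pair.

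This removes the regularity assumption. If $f\equiv0$, take $\nu=0$. Otherwise $f$ is an open map, and Sard's theorem provides $x_l\to0$ such that each $f(x_l)$ is a regular value. Apply Theorem 1 to $f(x_l+\cdot)-f(x_l)$ and pass to the limit.

We also need a special case of an inequality of Székely and Bakirov (2003).

**Lemma 3.** *Let $Q$ be a positive semidefinite quadratic form of trace at most $1$ in two independent standard normals. Then $\mathbb P(Q>x^2)\le2\bar\Phi(x)$ for $x\ge\sqrt2$.*

*Proof.* We may assume that the eigenvalues are $(1\pm c)/2$ with $c\in[0,1]$. Let $\psi(y)=e^{-x^2/y}$. In polar coordinates the probability is $\frac12\mathbb E[\psi(1+y)+\psi(1-y)]$, where $y=c|\cos\theta|$ and $\theta$ is uniform. This increases with $c$, because
$$\log\frac{\psi'(1+y)}{\psi'(1-y)}=\frac{2x^2y}{1-y^2}-2\log\frac{1+y}{1-y}\ge0 .$$
At $c=1$ we have $Q\sim\chi_1^2$. ∎

**Theorem 2** (Coverage). *Assume (A) or (B). Choose any ordered eigenbasis of $\Sigma$ and any finite list of blocks, unit vectors and radii at most $r$, all of which may depend on $n$. The probability that $\tau_J\notin\mathcal I_J$ for some member of the list is at most the sum of the nominal errors plus $o(1)$. The $o(1)$ term is that of Lemma 1, and so is uniform in $\Sigma$ and in the list.*

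*Proof.* By Lemma 1 and a union bound, it suffices to prove
$$\mathbb P\big(K^*\subset\Omega_J,\ \tau_J\notin\varphi_J(K^*)\big)\le2\bar\Phi(r_0)+2\bar\Phi(r).\tag{2}$$

We first encode the ordering of the eigenvalues by entire functions. Let $S_{k,h}(A)=\operatorname{Tr}\wedge^ke^{hA}$, the $k$th elementary symmetric polynomial in $e^{h\lambda_1(A)},\dots,e^{h\lambda_p(A)}$. For $k\in\{j_0,j_1\}$, the sum $\Lambda_k(A)=\lambda_1(A)+\dots+\lambda_k(A)$ is holomorphic on $\Omega_J$. Moreover, $S_{k,h}e^{-h\Lambda_k}\to1$ locally uniformly there as $h\to\infty$.

Let $\partial$ denote differentiation in the direction $uu^T$. By Cauchy's estimates,
$$\varphi_h:=\frac1h\left(\frac{\partial S_{j_1,h}}{S_{j_1,h}}-\frac{\partial S_{j_0,h}}{S_{j_0,h}}\right)\longrightarrow\partial(\Lambda_{j_1}-\Lambda_{j_0})=\operatorname{Tr}(\Pi_Juu^T)=\varphi_J$$
locally uniformly on $\Omega_J$. Write $\varphi_h=F_h/G_h$, where $F_h$ and $G_h=S_{j_0,h}S_{j_1,h}$ are entire. On any compact subset of $\Omega_J$, $G_h$ has no zero for large $h$.

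Next, choose real matrices $\Sigma_l\to\Sigma$ with eigenvectors $v_1,\dots,v_p$ and strictly decreasing eigenvalues. Then $\Sigma_l\in\Omega_J$ and $\varphi_J(\Sigma_l)=\tau_J$. Choose $h_l\to\infty$ so that $\varphi_{h_l}(\Sigma_l)\to\tau_J$. The function
$$f_l(x)=F_{h_l}(\Sigma_l+\mathcal Lx)-\varphi_{h_l}(\Sigma_l)\,G_{h_l}(\Sigma_l+\mathcal Lx)$$
is entire on $\mathbb S_{\mathbb C}$ and vanishes at $0$. Take admissible pairs $(a_l,\nu_l)$ with $f_l(a_l)=0$, and an almost sure subsequential limit $(a,\nu)$.

Put $A=\Sigma+\mathcal La$. If $A\in\Omega_J$, then $\varphi_{h_l}(\Sigma_l+\mathcal La_l)=\varphi_{h_l}(\Sigma_l)$ for large $l$. Passing to the limit shows that, almost surely,
$$A\notin\Omega_J\quad\text{or}\quad\varphi_J(A)=\tau_J .$$

The event in (2) depends only on $N$, so we may take $N=a+\zeta\nu$. On that event, $A=\Sigma+\mathcal L(N-\zeta\nu)$ cannot lie in $K^*$. Hence $\|\operatorname{Re}\zeta\nu\|_F>r_0$ or $\|\operatorname{Im}\zeta\nu\|_F>r$. Given $\nu$, the squares of these norms are quadratic forms in $(\operatorname{Re}\zeta,\operatorname{Im}\zeta)$ of trace $\|\nu\|_F^2\le1$. Lemma 3 gives (2). ∎

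### 4.1 Rate of convergence

For a block $J$ of size $m<p$, let $\lambda=\max_{k\in J}\lambda_k$ and $g=\min_{k\notin J}|\lambda_k-\lambda|$. Call $J$ a *cluster* if $g>0$ and $\lambda-\lambda_k\le g/4$ for all $k\in J$. In particular, the indices of one eigenvalue of any multiplicity $m<p$ form a cluster. Write $\tau=\tau_J$, $u_k=u^Tv_k$ and $\gamma_k=\lambda\lambda_k/(\lambda-\lambda_k)^2$, and define
$$s^2=\sum_{k\notin J}\gamma_ku_k^2,\qquad q^2=\sum_{k\notin J}\gamma_k^2,\qquad\varrho=\frac{m\lambda^2}{g^2}+\sum_{k\notin J}\frac{\lambda_k^2}{(\lambda_k-\lambda)^2},$$
$$\ell(n)=\frac{s\sqrt\tau}{\sqrt n}+\frac{\tau q}{n}+\frac{\sqrt m\,s^2}{n}.$$
Since $\gamma_k\le(\lambda/g)\,\lambda_k/|\lambda_k-\lambda|$, we have
$$gq/\lambda\le\sqrt\varrho,\qquad\sqrt m\,q\le\varrho/2.\tag{3}$$

**Theorem 3** (Length). *There is a universal constant $C$ such that the following holds under (A) or (B). If $J$ is a cluster and $n\ge C\kappa r^2\varrho$, then with probability at least $1-e^{-r^2}-o(1)$, every point of $\mathcal I_J$ is within $C\,\ell\big(n/(\kappa r^2)\big)$ of $\tau$.*

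*Proof.* Work in the eigenbasis of $\Sigma$, and put
$$B(z)=\operatorname{diag}\Big(\frac{\lambda_k}{\lambda_k-z}\Big),\qquad x(z)=\Big(\frac{\sqrt{\lambda_k}\,u_k}{\lambda_k-z}\Big)_k .$$
Split $B=B_0+B_1$ and $x=x_0+x_1$, where the subscript $1$ denotes the coordinates in $J$. Let
$$D_0(z)=-B_1(z),\qquad D_1(z)=B_0(\lambda)-B_0(z).$$
Let $\mathcal C$ be the circle $|z-\lambda|=g/2$. On $\mathcal C$ we have $|\lambda_k-z|\ge|\lambda_k-\lambda|/2$ for $k\notin J$, and $|\lambda_k-z|\ge g/4$ for $k\in J$. Therefore $|x_\alpha|\le\bar x_\alpha$ and $\|D_\alpha\|_F\le\bar D_\alpha$ on $\mathcal C$, where
$$\bar x_0=\frac{2s}{\sqrt\lambda},\qquad\bar x_1=\frac{4\sqrt{\lambda\tau}}g,\qquad\bar D_0=\frac{4\sqrt m\,\lambda}g,\qquad\bar D_1=\frac{gq}\lambda .$$

*The family of matrices.* For $b\ge12\sqrt\varrho$, let $\mathcal B$ be the closure of the following sets:

1. $B(z)$ for $z$ on the two lines $\operatorname{Re}z=\lambda\pm g/2$;
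2. $B_0(z)$ for $z$ inside $\mathcal C$, and $B_0(\lambda)+B_1(z)$ for $z$ outside $\mathcal C$;
3. $B(z)+\omega_1D_\alpha(z)/\bar D_\alpha+\omega_2\,x_\beta(z)x_{\beta'}(z)^T/(\bar x_\beta\bar x_{\beta'})$ for $z\in\mathcal C$, complex $|\omega_1|,|\omega_2|\le b/3$ and $\alpha,\beta,\beta'\in\{0,1\}$.

A term with zero denominator is omitted. The matrices in items 1 and 2, and $B(z)$ for $z\in\mathcal C$, have Frobenius norm at most $4\sqrt\varrho\le b/3$. Thus every element of $\mathcal B$ has norm at most $b$.

Parametrize the inside and outside of $\mathcal C$ by $z=\lambda+gy/2$ and $z=\lambda+g/(2y)$, with $|y|\le1$. Differentiating coordinatewise shows that items 2 and 3 consist of $O(b)$-Lipschitz images of fixed bounded sets of dimension at most $5$.

For item 1, fix $z_0=\lambda\pm g/2$. The $k$th entry of $B(z_0+\iota y)$ is $B(z_0)_{kk}(1+e^{2\iota\theta_k})/2$, with $\theta_k=\arctan(y/(\lambda_k-z_0))$. Hence
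$$\|B(z_0+\iota y)-B(z_0+\iota y')\|_F^2\le\pi|\Psi(y)-\Psi(y')|,\qquad\Psi(y)=\sum_kB(z_0)_{kk}^2\arctan\frac y{|\lambda_k-z_0|}.$$
The range of $\Psi$ has length at most $\pi b^2$, so each line has an $xb$-net of size at most $1+\pi^2/x^2$.

Lemma 2 therefore applies with a universal $C_0$. Take $b=c_0\sqrt{n/\kappa}/r$, which is at least $12\sqrt\varrho$ when $C$ is large. Work on the events of Lemmas 1 and 2. By (1), each $A\in K$ equals $\Sigma+\Sigma^{1/2}E\Sigma^{1/2}$ with
$$\|E-E_1\|_2\le(2r\sqrt\kappa+3)/\sqrt n\le5r\sqrt{\kappa/n}<1/(2b).$$
In particular, $E\in\mathcal G$.

*The position of the eigenvalues.* For every $E\in\mathcal G$, the corresponding determinant $\det(A-zI)=\det(\Sigma-zI)\det(I+B(z)E)$ is nonzero on $\mathcal C$ and on the two lines. The set $\mathcal G$ is connected and contains $0$. So $A$, like $\Sigma$, has $j_0$ eigenvalues to the right of both lines, $m$ inside $\mathcal C$, and the rest to the left of both lines. Thus $K\subset\Omega_J$.

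Let $T(B)=E(I+BE)^{-1}$. The Woodbury identity and the Riesz formula give
$$\varphi_J(A)-\tau=\frac1{2\pi\iota}\oint_{\mathcal C}(x_0+x_1)^T\,T(B(z))\,(x_0+x_1)\,dz.\tag{4}$$

*The contour integral.* For vectors $y,y'$,
$$\det\big(I+(B'+\omega_2yy'^T)E\big)=\det(I+B'E)\big(1+\omega_2\,y'^TT(B')y\big).$$
In item 3 this determinant is nonzero for all $|\omega_2|\le b/3$. Consequently
$$|x_{\beta'}^T\,T(B+\omega_1D_\alpha/\bar D_\alpha)\,x_\beta|\le3\bar x_\beta\bar x_{\beta'}/b\qquad(|\omega_1|\le b/3).\tag{5}$$
By (3) and the definition of $\varrho$, we have $\bar D_\alpha\le b/3$. The Schwarz lemma in $\omega_1$ then yields
$$|x_\alpha^T\,[T(B)-T(B+D_\alpha)]\,x_\alpha|\le18\,\bar x_\alpha^2\bar D_\alpha/b^2.\tag{6}$$

Both integrals $\oint_{\mathcal C} x_\alpha^TT(B+D_\alpha)x_\alpha\,dz$ vanish by item 2. For $\alpha=0$ the integrand is holomorphic inside $\mathcal C$. For $\alpha=1$ it is holomorphic outside $\mathcal C$ and is $O(|z|^{-2})$ at infinity. Subtract these integrals from (4). Applying (5) to the cross terms and (6) to the other two gives
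$$|\varphi_J(A)-\tau|\le\frac{24\,s\sqrt\tau}b+\frac{144\,(\tau q+\sqrt m\,s^2)}{b^2}\qquad\text{for all }A\in K.\tag{7}$$
This proves the theorem. ∎

At a fixed distribution the leading constant can also be identified.

**Proposition 1.** *Fix the radii and a distribution with finite fourth moments. Let $J$ be the index set of one eigenvalue of multiplicity $m<p$, and let $\omega^2$ be the asymptotic variance of $\sqrt n\,\varphi_J(\hat\Sigma)$. Then every point of $\mathcal I_J$ is within $(r_0\omega+2\varepsilon s\sqrt\tau+o_P(1))/\sqrt n$ of $\varphi_J(\hat\Sigma)$.*

*Proof.* The set $K$ lies within $O_P(n^{-1/2})$ of $\Sigma\in\Omega_J$. The differential $d\varphi$ of $\varphi_J$ at $\hat\Sigma$ is real on $\mathbb S$. Uniformly on $K$, therefore,
$$\operatorname{Re}\varphi_J(A)=\varphi_J(\hat\Sigma)+n^{-1/2}d\varphi\big[\hat L\operatorname{Re}\xi+\hat\Sigma^{1/2}(\operatorname{Re}\Delta)\hat\Sigma^{1/2}\big]+O_P(n^{-1}).$$
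The squared norm of $d\varphi\circ\hat L$ is $n^{-1}\sum_ld\varphi[H_l]^2\to\omega^2$. At $\Sigma$, the differential sends $\Sigma^{1/2}\Delta\Sigma^{1/2}$ to
$$2\sum_{k'\in J,\,k\notin J}u_{k'}u_k\Delta_{k'k}\frac{\sqrt{\lambda\lambda_k}}{\lambda-\lambda_k},$$
whose modulus is at most $2s\sqrt\tau\|\Delta\|_2$. ∎

With $r_0=1.96$, large $r$ and small $\varepsilon$, the guarantees on level and length are thus arbitrarily close to those of the 95% Wald interval.

### 4.2 Repeated eigenvalues

If $\lambda_i$ is repeated and has index set $J$, then $V_{ij}^2$ ranges over $[0,\tau_J]$ as the eigenbasis varies. The upper endpoint can be recovered without knowing $J$. Let $\delta\le1/2$ and $u=e_j$. For each block $J\ni i$ use the radii $r_0=r=r_J:=\Phi^{-1}(1-\delta/(8|J|^3))$, and set
$$\mathcal I_{ij}=\mathcal I_{\{i\}}\cap\bigcap_{J\ni i}[0,\sup\mathcal I_J].$$

**Corollary 1.** *Assume (A) or (B) for the largest of these radii. For every eigenbasis, $\mathbb P(V_{ij}^2\in\mathcal I_{ij})\ge1-\delta-o(1)$. If $i$ belongs to a cluster $J$ with $n\ge C\kappa r_J^2\varrho$, then with probability at least $1-e^{-r_J^2}-o(1)$,*
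$$\mathcal I_{ij}\subset\big[0,\ \tau_J+C\ell\big(n/(\kappa r_J^2)\big)\big].$$
*For $J=\{i\}$, the two-sided bound of Theorem 3 holds.*

*Proof.* At most $m$ blocks of size $m$ contain $i$, so the nominal errors sum to at most $\sum_m\delta/(2m^2)<\delta$. Also $V_{ij}^2\le\tau_J$ whenever $i\in J$. Apply Theorems 2 and 3. ∎

Here $r_J^2\asymp\log(|J|/\delta)$ does not involve $p$. Replacing $\delta$ by $\delta/p^2$ gives simultaneous coverage of all entries.

### 4.3 Statistical test

Algorithm 1 tests the null hypothesis that some eigenvector for $\lambda_i$ has a zero $j$th entry.

> **Algorithm 1** (Test for a nonzero loading)
>
> **Require:** the data, indices $i,j$, radii $r_0\le r$, and $\varepsilon$.
> 1. Compute $\hat\Sigma$, draw $\eta$, and form $K$.
> 2. If $K\not\subset\Omega_{\{i\}}$, do not reject.
> 3. Otherwise, reject if $\varphi_{\{i\}}$ has no zero in $K$.

By Theorem 2, its asymptotic size is at most the nominal error, uniformly over all spectra. Under the conditions of Theorem 3, (3) gives $144q/b^2\le1/2$ in (7). The test then rejects with probability at least $1-e^{-r^2}-o(1)$ whenever $|V_{ij}|$ exceeds a universal multiple of $rs\sqrt{\kappa/n}$.

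## 5 Bounding the length of any valid interval

The lower bounds already hold for Gaussian data with known mean. Call a possibly randomized interval $\mathcal I$ *honest* if it contains $\tau_J$ with probability at least $0.9$ under $N(0,\Sigma')^{\otimes n}$, for every positive definite $\Sigma'$ and every ordered eigenbasis of $\Sigma'$.

**Theorem 4** (Optimality at every covariance matrix). *There is a universal $c>0$ with the following property. Let $n\ge p$, let $J$ be the index set of an eigenvalue of $\Sigma$ of multiplicity $m<p$, and let $\mathcal I$ be honest.*

*(a) If $\varrho\le100n$, then under $\Sigma$ the length of $\mathcal I$ is at least $c\,\ell(n)$ with probability at least $0.6$.*

*(b) If $\varrho>100n$, then $N(0,\Sigma)^{\otimes n}$ is within total variation distance $0.1$ of a mixture of laws $N(0,\Sigma')^{\otimes n}$ with $\Sigma'\notin\Omega_J$. If also $m=1$, then $[0,\tau]\subset\mathcal I$ with probability at least $0.7$ under $\Sigma$.*

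*Proof.* Work in the eigenbasis. For $E\in\mathbb S$ with $\|E\|_2\le1/2$, let $P_E$ be the law of the sample with covariance $\Sigma'=\Sigma^{1/2}(I+E)\Sigma^{1/2}$. A Gaussian integral gives $\int dP_E\,dP_{E'}/dP_0=\det(I-EE')^{-n/2}$. Let $E,E'$ be independent draws from a prior, and let $\bar P$ be the resulting mixture. Expanding the logarithm of the determinant gives
$$1+\chi^2(\bar P,P_0)\le\mathbb E\exp\Big(\frac n2\big[\operatorname{Tr}EE'+\|EE'\|_F^2\big]\Big).\tag{8}$$
The total variation distance is at most $\frac12\sqrt{\chi^2}$. Below, the $\epsilon_k$ are independent random signs.

*Part (a).* For a unit vector $a$ supported on $J$ and a vector $y$ supported off $J$, put
$$E=ay^T+ya^T+h\,aa^T,\qquad h=\sum_{k\notin J}\frac{\lambda_ky_k^2}{\lambda_k-\lambda},\qquad w_k=\frac{\sqrt{\lambda\lambda_k}}{\lambda-\lambda_k}\,y_k,$$
with $w=0$ on $J$. Multiplying out shows that
$$\Sigma'-\lambda I=(I-aw^T)(\Sigma-\lambda I)(I-wa^T).$$
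By Sylvester's law of inertia, $\lambda$ still occupies the positions $J$. Its eigenspace is obtained by replacing $a$ with $a+w$. The new target $\tau'$ therefore satisfies
$$\tau'-\tau=\frac{2(u^Ta)(u^Tw)-(u^Ta)^2|w|^2+(u^Tw)^2}{1+|w|^2}.\tag{9}$$

Let $\ell_1,\ell_2,\ell_3$ be the three terms of $\ell(n)$, in order. Define unit vectors by $\hat a_k=u_k/\sqrt\tau$ on $J$ and $\hat y_k=u_k\sqrt{\lambda\lambda_k}/((\lambda-\lambda_k)s)$ off $J$. For a small constant $c_1$, consider three priors, each used only when the corresponding term is positive:

1. $a=\hat a$ and $y=\pm(c_1/n)^{1/2}\hat y$, with a fixed sign;
2. $a=\hat a$ and $y_k=\epsilon_k(c_1\gamma_k/(nq))^{1/2}$;
3. $a_k=\epsilon_k/\sqrt m$ and $y=(c_1\sqrt m/n)^{1/2}\hat y$.

In each case $|y|^2\le c_1/\sqrt n$, and $|w|^2\le c_1\sqrt m\,q/n\le50c_1$ by (3). Also $h^2\le\varrho\sum_ky_k^4$. Thus $nh^2\le100c_1^2$ for priors 1 and 2, and $nh^2\le100c_1^2m$ for prior 3. For small $c_1$ we get $\|E\|_2\le1/2$ and $|w|\le1$.

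The identity
$$EE'=(y^Ty')\,aa'^T+(a^Ta')(y+ha)(y'+ha')^T$$
bounds the exponent in (8) by
$$n(a^Ta')(y^Ty')+nh^2(a^Ta')^2+3c_1^2 .$$
This is at most $c_1S+100c_1^2(1+S^2)+3c_1^2$, where $S=1$ for prior 1 and $S$ is a Rademacher sum of variance one for priors 2 and 3. Such sums are uniformly sub-Gaussian. Fix a universal $c_1$ small enough that all three total variation distances are at most $0.1$.

Put $\ell_*=\max(\ell_2,\ell_3)$. If $\ell_*\le60\ell_1/c_1$, use prior 1. By (9), one of the two signs gives $|\tau'-\tau|\ge\sqrt{c_1}\,\ell_1$.

Otherwise, (3) gives $\ell_2\ell_3\le50\ell_1^2$, and so $\min(\ell_2,\ell_3)\le\ell_1$. Use prior 2 if $\ell_*=\ell_2$, and prior 3 if $\ell_*=\ell_3$. The second, respectively third, term in the numerator of (9) has modulus exactly $c_1\ell_*$. The moduli of the other two terms have total expectation at most
$$2\sqrt{c_1}\,\ell_1+c_1\min(\ell_2,\ell_3)\le3\ell_1\le c_1\ell_*/20 .$$
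By Markov's inequality, $|\tau'-\tau|\ge c_1\ell_*/4$ with prior probability at least $0.9$.

In either case, $\mathcal I$ contains a point at distance at least $c\,\ell(n)$ from $\tau$ with probability at least $0.8$ under $\bar P$, and hence at least $0.7$ under $P_0$. It also contains $\tau$ with $P_0$-probability at least $0.9$. This proves (a).

*Part (b).* Consider three choices of an index set $J'$ and a level $x$:

* the indices before $J$, with $x=\lambda$;
* the indices after $J$, with $x=\lambda$;
* $J$ itself, with $x$ the nearest other eigenvalue.

For $k\in J'$ let $b_k=\lambda_k/|\lambda_k-x|$, and put $\beta^2=\sum_{k\in J'}b_k^2$. The three values of $\beta^2$ sum to $\varrho$, so one choice has $\beta^2>100n/3$.

For that choice, set $w_k=\epsilon_k\sqrt{b_k}/\beta$ on $J'$ and $w_k=0$ elsewhere. Take $E=ww^T$ if the eigenvalues indexed by $J'$ lie below $x$, and $E=-ww^T$ if they lie above. Then $\|E\|_2\le\sqrt p/\beta\le1/2$.

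Since $\sum_kb_kw_k^2=1$, the matrix determinant lemma shows that $x$ is an eigenvalue of the $J'$ block of $\Sigma'$. By interlacing, the other eigenvalues of that block stay on their original side of $x$. So $\Sigma'$ has a tie at an end of $J$, that is, $\Sigma'\notin\Omega_J$.

The exponent in (8) is at most $n(w^Tw')^2$, and $w^Tw'$ is a Rademacher sum of variance $\beta^{-2}$. Therefore
$$1+\chi^2\le(1-2n/\beta^2)^{-1/2}\le0.94^{-1/2},$$
and the total variation distance is below $0.1$.

If $m=1$, the $i$th eigenvalue of $\Sigma'$ is repeated and has an eigenvector orthogonal to $u$. Honesty gives $\bar P(0\in\mathcal I)\ge0.9$, so $P_0(0\in\mathcal I,\ \tau\in\mathcal I)\ge0.7$. ∎

## 6 Discussion and conclusions

We have given confidence intervals for eigenvector entries that remain valid however the eigenvalues are spaced. For each eigenspace of each covariance matrix, Theorems 3 and 4 identify $\varrho$ as the sample size needed to separate it and $\ell(n)$ as the optimal length. The upper and lower bounds differ only by universal constants and the factor $\kappa r^2$ in the sample size. Once $n$ is large relative to $p$, validity over all spectra therefore costs no factor of the dimension.

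The results have several limitations. Coverage is asymptotic, and a growing dimension must satisfy $r^2p^4=o(n)$, so the results do not replace high-dimensional methods when a gap is known. The intervals are randomized. The set $K$ is obtained in time linear in $n$, but we give no algorithm polynomial in $p$ for the exact endpoints, and we report no experiments. Any outer bound on the interval keeps its coverage.

Two questions about optimality remain open. Below the threshold, Theorem 4 forces the lower endpoint for an entry to zero but does not determine the best upper endpoint. For simultaneous coverage, the factor $r^2\asymp\log(p/\delta)$ may not be needed in every term.

## Appendix A. Proof of Lemma 1: coupling with the Gaussian model

Under $X\mapsto Z$, all sets in the lemma transform by the same congruence. We may therefore assume $X=Z$ and $\Sigma=I$. Under either condition $\kappa$ is bounded, and eventually $n\ge d:=\dim\mathbb S$.

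Put $W_l=Z_lZ_l^T-I$ and $L_0\xi=n^{-1/2}\sum_l\xi_lW_l$. We have $|\bar Z|^2=O_P(p/n)$, and $\|\hat\Sigma-I\|_F^2=O_P(p^2/n)$ because $\mathbb E|Z|^4\le\kappa p^2$. Since
$$H_l-W_l=-Z_l\bar Z^T-\bar ZZ_l^T+\bar Z\bar Z^T+I-\hat\Sigma,$$
it follows that $\|\hat L-L_0\|_{HS}=O_P(p/\sqrt n)$. Likewise, $\sqrt n(\hat\Sigma-I)$ differs from $n^{-1/2}\sum_lW_l$ by $O_P(p/\sqrt n)$.

We construct a standard Gaussian $N_1$ and random linear maps $O,D:\mathbb R^n\to\mathbb S$, jointly independent of $\eta$, such that:

* (i) $\|n^{-1/2}\sum_lW_l-\Gamma^{1/2}N_1\|_2=o_P(1)$;
* (ii) $OO^*=I$, $r\|D\|_{HS}=o_P(1)$, and $\|(L_0-\Gamma^{1/2}O)\xi\|_2\le\|D\xi\|_F$ for real $\xi$.

*Under (A).* Apply the Lindeberg theorem along subsequences on which $p$ is constant and $\Gamma$ converges. It shows that the Prokhorov distance between the two laws in (i) tends to zero, and Strassen's theorem gives the coupling. Uniform integrability also gives $L_0L_0^*-\Gamma\to0$ in probability. Take the polar decomposition $L_0=(L_0L_0^*)^{1/2}O$ and set $D=L_0-\Gamma^{1/2}O$. Continuity of the square root proves (ii).

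*Under (B).* Write $W_l=\Gamma^{1/2}U_l$ with $U_l$ centered and isotropic in $\mathbb S$, adding independent Gaussian coordinates on $\ker\Gamma$ if necessary. Unit linear forms in $U_l$ have bounded fourth moments. Viewing $U$ as a vector in $\mathbb R^d$, we get $\mathbb E|U|^4=O(d^2)$ and $\|\mathbb E[UU^T|U|^2]\|_{HS}=O(d^{3/2})$.

For i.i.d. centered isotropic vectors with finite fourth moments, Theorem 1 of Bonis (2020) bounds the 2-Wasserstein distance between $n^{-1/2}\sum_lU_l$ and the standard Gaussian by
$$14\,d^{1/4}\,\|\mathbb E[UU^T|U|^2]\|_{HS}^{1/2}\,n^{-1/2}.$$
Here this is $O(d/\sqrt n)$, and (1) gives (i).

Next let $L_1\xi=n^{-1/2}\sum_l\xi_lU_l$, so that $L_0=\Gamma^{1/2}L_1$. The polar decomposition $L_1=(L_1L_1^*)^{1/2}O$ satisfies
$$\|L_1-O\|_{HS}\le\|L_1L_1^*-I\|_{HS}=O_P(d/\sqrt n).$$
By (1) and $d\le p^2$, (ii) holds with $D=\sqrt\kappa\,(L_1-O)$.

*Conclusion.* Set $N_2=O\eta$, which is standard Gaussian and independent of $N_1$. The conditional mean of $\|D\eta\|_F^2$ is $\|D\|_{HS}^2$, and the same holds for $\hat L-L_0$. Hence, uniformly over complex $|\xi|\le2r$,
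$$\big\|\sqrt n(\hat\Sigma-I)+\iota\hat L\eta+\hat L\xi-\Gamma^{1/2}(N+O\xi)\big\|_2=o_P(1).$$
With probability tending to one, this error is at most $\varepsilon/2$ and $I/2\preceq\hat\Sigma\preceq2I$. On that event, the set $\{\hat\Sigma^{1/2}\Delta\hat\Sigma^{1/2}:\|\Delta\|_2\le\varepsilon\}$ lies between the operator norm balls of radii $\varepsilon/2$ and $2\varepsilon$. Finally, $O$ maps each centered ball of $\mathbb R^n$ onto the ball of the same radius in $\mathbb S$. Both inclusions follow, for all radii at most $r$. ∎

## References

Agterberg, J. (2026). Statistical inference for linear functions of eigenvectors with small eigengaps. arXiv:2308.02480, version of May 2026.

Anderson, T. W. (1963). Asymptotic theory for principal component analysis. *Ann. Math. Statist.* 34.

Andrews, I. (2018). Valid two-step identification-robust confidence sets for GMM. *Rev. Econ. Stat.* 100.

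Andrews, I. and Mikusheva, A. (2016). A geometric approach to nonlinear econometric models. *Econometrica* 84.

Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33.

Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. arXiv:1905.13615.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.

Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Denton, P., Parke, S., Tao, T. and Zhang, X. (2022). Eigenvectors from eigenvalues: a survey of a basic identity in linear algebra. *Bull. Amer. Math. Soc.* 59.

Dufour, J.-M. (1997). Some impossibility theorems in econometrics with applications to structural and dynamic models. *Econometrica* 65.

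Ingster, Yu. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

Jirak, M. and Wahl, M. (2022). Quantitative limit theorems and bootstrap approximations for empirical spectral projectors. arXiv:2208.12871.

Klartag, B. (2018). Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets. *J. Geom. Anal.* 28; arXiv:1702.02315.

Koltchinskii, V., Löffler, M. and Nickl, R. (2020). Efficient estimation of linear functionals of principal components. *Ann. Statist.* 48.

Li, G., Cai, C., Poor, H. V. and Chen, Y. (2021). Minimax estimation of linear functions of eigenvectors in the face of small eigen-gaps. arXiv:2104.03298.

Onatski, A., Moreira, M. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* 41.

Paindaveine, D., Remy, J. and Verdebout, T. (2020). Testing for principal component directions under weak identifiability. *Ann. Statist.* 48.

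Popordanoska, T., Tiulpin, A., Bounliphone, W. and Blaschko, M. B. (2022). On confidence intervals for precision matrices and the eigendecomposition of covariance matrices. arXiv:2208.11977.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* 18.

Székely, G. and Bakirov, N. (2003). Extremal probabilities for Gaussian quadratic forms. *Probab. Theory Related Fields* 126.

Tyler, D. E. (1981). Asymptotic inference for eigenvectors. *Ann. Statist.* 9.
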